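# Exchanging Output Estimates over Switching Rooted Digraphs: Message Dimension and Order of LTI Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an observable discrete-time exosystem with simple eigenvalues on the unit circle. Followers estimate its state with identical LTI observers, driven by normalized sums of differences between output estimates. The digraph switches arbitrarily within a finite family, but is rooted at the exosystem at every instant. We give a necessary and sufficient condition for the existence of a single such observer, of any order, that converges on all these families. It implies that the least message dimension is the number of exosystem eigenvalues counted modulo roots of unity, whereas one scalar suffices on fixed graphs. For a scalar output with $m\ge1$ frequencies, we then study the least order of an observer that converges on all families, with any number of followers, on which state exchange has rate at most $1-\alpha$. As $\alpha\to0$, this order is $\Theta(\alpha^{-m/2})$ for badly approximable frequency vectors and $\alpha^{-m/2+o(1)}$ for almost all of them.

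## I. Introduction

Since the work of Su and Huang [2], output synchronization has commonly been solved in two stages: a distributed observer gives each agent an estimate of the exosystem state, and a local regulator uses it. When agents exchange full state estimates, the observer of a marginally stable exosystem tolerates very general switching of a directed graph [3].

Exchanging only output estimates is cheaper, and on a fixed graph it is sufficient [4]. Fattore and Valcher [1] base their data-driven synchronization scheme on this idea. Their leaders transmit the exosystem output and their followers transmit estimates of it. The observer gain they construct has rank one, so a single scalar per step is enough.

For output exchange under switching, the discrete-time results we know are sufficient conditions that rely on undirected graphs or on a common Lyapunov function [5], [6]. Recent sufficient conditions in continuous time are given in [7] and, for a related estimation problem with commuting couplings, in [8]. To our knowledge, it has not been determined which exosystems allow output exchange over switching rooted digraphs, or how much memory it requires.

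We study the set-up of [1] with a switching graph that retains its spanning tree at every instant, and we allow observers of any order. Throughout, the exosystem is observable with simple unimodular eigenvalues, and all followers run the same LTI observer (2), designed without knowledge of the graphs. Our contributions are as follows.

- We characterize the exosystems for which one observer converges on every finite family of rooted digraphs (Theorem 4). For any other exosystem, each observer fails already with three followers, and also on connected undirected graphs with unit weights.
- We determine the least message dimension for which such an observer exists (Corollary 5). For a scalar output, one exists exactly when the exosystem is periodic, and we find its least order (Corollary 7).
- For a scalar output, we show that a known bound on the convergence rate of the network restores solvability. We find the exact growth exponent of the required order for almost all frequencies (Theorem 10).

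Several tools are borrowed. Eigenvalues are grouped modulo roots of unity in intermittent Kalman filtering [9], and delay-line models come from repetitive control [10]. Proposition 6 is a network version of the $\ell_1$ small-gain theorem [11]. Lemma 13 adapts the idea of Stone's theorem on ordered algebras [12], inequality (9) is a discrete Nikolskii-type inequality [13], and Lemma 14 is a classical transference argument [14].

**Notation.** We write $[h,k]$ for $\{h,\dots,k\}$ and $\mathrm i$ for the imaginary unit. The spectrum, spectral radius and pseudoinverse of $Z$ are $\sigma(Z)$, $\rho(Z)$ and $Z^\dagger$. The vectors $e_i$ and $\mathbf 1$ are the canonical and all-one vectors. For $x\in\mathbb R^m$, $\langle x\rangle$ is the distance from $x$ to $\mathbb Z^m$ in the maximum norm.

## II. Output Exchange under Switching: Problem Statement

The exosystem is
$$x_0(t+1)=Sx_0(t),\qquad y_0(t)=Rx_0(t),\tag{1}$$
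with $x_0(t)\in\mathbb R^{n_0}$ and $y_0(t)\in\mathbb R^p$. The next two hypotheses, taken from [1], are always in force.

**Assumption 1.** $S$ has $n_0$ distinct eigenvalues, each of modulus one.

**Assumption 2.** System (1) is observable.

All leaders transmit $y_0$, so we merge them into a node $0$ and label the followers by $[1,N]$. Let $a_{ij}\ge0$ be the weight of the edge from $j$ to $i$, with $a_{ii}=0$, and let $d_i\doteq\sum_{j=0}^Na_{ij}$. A graph is *rooted* if every follower can be reached from node $0$.

**Assumption 3.** At each time the graph belongs to a finite set $\mathcal F$ of rooted graphs. We call such a set a *family*.

An *observer of order $n$* is a real triple $(\bar S,\bar R,H)$, run by each follower as
$$\zeta_i(t+1)=\bar S\zeta_i(t)+\frac{H}{1+d_i(t)}\sum_{j=0}^Na_{ij}(t)\big(\hat y_j(t)-\hat y_i(t)\big),\tag{2}$$
where $\zeta_i\in\mathbb R^n$, $\hat y_i\doteq\bar R\zeta_i$ and $\hat y_0\doteq y_0$. We require that, for some real matrix $J$,
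$$\bar SJ=JS,\qquad \bar RJ=R.\tag{3}$$
By Assumption 2, $J$ is injective, and $z_i\doteq J^\dagger\zeta_i$ is the estimate of $x_0$. The observer of [1] is the case $J=I$.

**Remark 1.** Condition (3) is unavoidable. Suppose that one follower, attached to node $0$ with unit weight, is internally stable and achieves $\hat y_1-y_0\to0$. Its steady state is $Jx_0$, where $JS=(\bar S-\frac12H\bar R)J+\frac12HR$. Then $(\bar RJ-R)S^t\to0$, which gives (3).

Associate with a graph the $N\times N$ matrix $P$ with entries $[P]_{i,i}=1/(1+d_i)$ and $[P]_{i,j}=a_{ij}/(1+d_i)$ for $j\ne i$. With $\bar A\doteq\bar S-H\bar R$, the errors $\delta_i\doteq\zeta_i-Jx_0$ obey
$$\delta(t+1)=M(P(t))\,\delta(t),\qquad M(P)\doteq I\otimes\bar A+P\otimes H\bar R.\tag{4}$$
Every nonnegative $P$ with positive diagonal and row sums less than one comes from a rooted graph. Indeed, take $a_{ij}=[P]_{i,j}/[P]_{i,i}$ and $a_{i0}=(1-\sum_j[P]_{i,j})/[P]_{i,i}$.

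The *rate* of a family is the joint spectral radius of its matrices,
$$\hat\rho(\mathcal F)\doteq\lim_{k\to\infty}\max\|P_k\cdots P_1\|^{1/k}.$$
It is less than one (Lemma 12). It is also the worst-case convergence factor under state exchange, since $\bar R=R=I$ and $\bar S=H=S$ give $M(P)=P\otimes S$.

An observer *converges on* $\mathcal F$ if $\delta(t)\to0$ for all initial conditions and all switching sequences in $\mathcal F$. It is *universal* if it converges on every family, for every $N$. For $\alpha\in(0,1)$, it is *$\alpha$-robust* if it converges on every family with $\hat\rho(\mathcal F)\le1-\alpha$, for every $N$.

**Problem 1.** Determine the pairs $(R,S)$ that admit a universal observer.

**Problem 2.** For $p=1$, determine how the least order $n^*(\alpha)$ of an $\alpha$-robust observer grows as $\alpha\to0$.

**Remark 2.** Without switching, a single observer of order $n_0$ with scalar messages works on all rooted graphs [4]. Choose coordinates in which $S$ is orthogonal, and a unit row vector $c$ with $(c,S)$ observable. Let $cx_0$ be the transmitted signal and $H=Sc^\top$. Each $\lambda\in\sigma(P)$ has $|\lambda|<1$, and $S(I-(1-\lambda)c^\top c)$ decreases $\|x\|_2^2$ by $(1-|\lambda|^2)|cx|^2$. By observability this matrix is Schur. The obstructions found below are therefore caused by switching.

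**Remark 3.** Any convergent observer can be used in the scheme of [1]. The data-based conditions given there provide matrices $K_i,\Pi_i,\Gamma_i$ such that $A_i+B_iK_i$ is Schur and the regulator equations hold, for all agent models compatible with the data. Under $u_i=K_i(x_i-\Pi_iz_i)+\Gamma_iz_i$, the vector $x_i-\Pi_ix_0$ obeys a stable system driven by $z_i-x_0$. The tracking error is a linear function of these two vectors, so it tends to zero.

## III. Problem Solution: Universal Observers

For $\mu,\nu\in\sigma(S)$, write $\mu\sim\nu$ if $\mu/\nu$ is a root of unity. Let $\kappa(S)$ be the number of equivalence classes, and fix $q\ge1$ such that $\mu\sim\nu$ iff $\mu^q=\nu^q$. Let $v_\mu$ be an eigenvector for $\mu$ and set $r_\mu\doteq Rv_\mu\ne0$.

**Definition 1.** The pair $(R,S)$ is *separable* if every nonempty $\Lambda\subseteq\sigma(S)$ contains some $\mu$ such that
$$r_\mu\notin\operatorname{span}_{\mathbb C}\{r_\nu:\ \nu\in\Lambda,\ \nu\not\sim\mu\}.\tag{5}$$

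Condition (5) persists when other elements leave $\Lambda$. Hence separability can be tested by starting from $\sigma(S)$, deleting one eigenvalue that satisfies (5) at a time, and checking that none remains.

### A. Necessity

The idea is that switching lets three followers multiply matrices: one stores a reference vector and the other two act as registers. Stability of all the resulting products forces a commutation property.

**Proposition 2.** Suppose that an observer converges along every periodic sequence of graphs in one of the following classes:

a) rooted graphs with $N=3$;

b) connected undirected graphs with unit weights, one leader and any number of followers.

Then $(R,S)$ is separable.

*Proof.* Set $Y\doteq\frac12H\bar R$ and $X\doteq\bar S-Y$. The fixed graph in which each follower is attached only to node $0$, with unit weight, shows that $X$ is Schur.

*Step 1: elementary moves.* For $i\in[1,3]$ and $j\in[0,3]\setminus\{i\}$, let $P_{ij}$ be $I_3$ with row $i$ replaced by $\frac12(e_i+e_j)^\top$, where $e_0\doteq0$. Set also $\delta_0\doteq0$. The matrix $M(I)$ multiplies every error by $\bar S$. The matrix $M(P_{ij})$ multiplies $\delta_i-\delta_j$ by $X$, and each $\delta_l$ with $l\ne i$ by $\bar S$. We claim:

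$(*)$ Every product of the matrices $M(I)$ and $M(P_{ij})$ has spectral radius at most one.

In case a), $(1-\varepsilon)I$ and $(1-\varepsilon)P_{ij}$ come from rooted graphs. The corresponding products are Schur, and we let $\varepsilon\to0$.

In case b), use three groups of $k$ followers. To imitate $I$, make each group a clique and join all followers to the leader. To imitate $P_{ij}$, do this only for the two groups other than $i$. Then join each member of group $i$ to its counterpart in group $j$, or to the leader if $j=0$. These graphs are connected, and the errors that are constant on each group form an invariant subspace. Members of group $i$ have exactly one neighbor, while members of a clique have at most two neighbors outside it. So the induced matrices tend to $M(I)$ and $M(P_{ij})$ as $k\to\infty$, and $(*)$ follows.

*Step 2: an irreducible block.* Fix a nonempty $\Lambda\subseteq\sigma(S)$. Take a maximal chain $\{0\}=E_0\subset E_1\subset\dots\subset\mathbb C^n$ of subspaces invariant under $\bar S$ and $X$. Let $E_k$ be the first one that contains all $Jv_\nu$, $\nu\in\Lambda$. Put $W\doteq E_k/E_{k-1}$, let $\bar v_\nu$ be the class of $Jv_\nu$, and choose $\mu\in\Lambda$ with $\bar v_\mu\ne0$. We will prove (5) for this $\mu$.

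From now on $\bar S,X,Y$ act on $W$. Property $(*)$ remains valid on $W^3$, and by continuity it extends to limits of products.

A *word* $w$ of length $|w|\ge0$ is a product of $|w|$ factors $\bar S$ or $X$. Since $W$ has no nontrivial invariant subspace, Burnside's theorem [16] says that the words span all linear maps on $W$. Applying $(*)$ to $M(I)$ and $M(P_{10})$ gives $|\operatorname{tr}w|\le n$ for every word. Thus $\operatorname{tr}(\bar S^tw)$ is bounded in $t$ for each $w$ in a basis of words, so the powers of $\bar S$ are bounded.

Consequently $W=W_c\oplus W_s$, where $\bar S$ is Schur on $W_s$, and $U\doteq\bar S|_{W_c}$ is diagonalizable with unimodular spectrum. All $\bar v_\nu$ lie in $W_c$. Let $Q$ be the projection onto $W_c$ along $W_s$. Arbitrarily high powers of $U$ come arbitrarily close to the identity, so each $U^tQ$, $t\in\mathbb Z$, is a limit of powers of $\bar S$.

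*Step 3: products computed by the network.* Consider the following set of maps on $W_c$:
$$\Sigma\doteq\{U^{-|w|-t}\,Q\,w\,U^t:\ w\text{ a word},\ t\in\mathbb Z\}.$$
For $g\in\Sigma\cup\{0\}$, let $T_{ij}(g)$ be the map on $W_c^3$ that replaces $\delta_i$ by $\delta_j+g(\delta_i-\delta_j)$ and leaves the other components unchanged.

Extended by zero on $W_s^3$, this map is a limit of products as in $(*)$. For $g\in\Sigma$, apply first $I\otimes U^tQ$, then $M(I)$ or $M(P_{ij})$ according to the letters of $w$, and finally $I\otimes U^{-|w|-t}Q$. For $g=0$, take $w=X^l$ and let $l\to\infty$. Hence every composition of maps $T_{ij}(g)$ has spectral radius at most one.

Put $\eta\doteq\delta_1-\delta_3$. The following operations leave $\delta_3$ unchanged:

- $T_{10}(0)$ sets $\eta=-\delta_3$;
- $T_{13}(g)$ multiplies $\eta$ by $g$;
- $T_{23}(0)$, followed by $T_{21}(g)$ and then $T_{12}(0)$, multiplies $\eta$ by $I-g$.

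Let $Z$ be any product of factors $g$ or $I-g$, with $g\in\Sigma$. These operations produce $\delta_1=(I-Z)\delta_3$, whatever the initial values of $\delta_1$ and $\delta_2$. A final $T_{31}(0)$ gives a block triangular map with diagonal block $I-Z$. Therefore $\rho(I-Z)\le1$, and $\operatorname{Re}\operatorname{tr}Z\ge0$.

Clearly $U^{-1}\Sigma U=\Sigma$. The maps $Qw|_{W_c}\in U^{|w|}\Sigma$ span all linear maps on $W_c$, so $U$ and $\Sigma$ have no common nontrivial invariant subspace. By Lemma 13, some power $U^\ell$, $\ell\ge1$, commutes with every element of $\Sigma$.

*Step 4: conclusion.* Suppose that $r_\mu=\sum c_\nu r_\nu$, with the sum over $\nu\in\Lambda$, $\nu\not\sim\mu$. Since $YJv_\nu=\frac12Hr_\nu$, we get $Y\bar v_\mu=\sum c_\nu Y\bar v_\nu$.

For any word $w$, the map $G\doteq U^{-|w|-1}QwY|_{W_c}$ is a difference of two elements of $\Sigma$, so it commutes with $U^\ell$. In the identity $G\bar v_\mu=\sum c_\nu G\bar v_\nu$, the left side lies in the eigenspace of $U^\ell$ for $\mu^\ell$. The right side lies in the sum of the other eigenspaces. Both sides therefore vanish.

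Hence $QwY\bar v_\mu=0$ for all words $w$. As the words span all linear maps and $Q\ne0$, we obtain $Y\bar v_\mu=0$. Then $X\bar v_\mu=\mu\bar v_\mu$, which is impossible because $X$ is Schur. ∎

### B. Sufficiency

**Proposition 3.** If $(R,S)$ is separable, there is an observer of order at most $qn_0$, with $\operatorname{im}\bar R\subseteq\operatorname{im}R$, for which (4) is uniformly exponentially stable on every family.

*Proof.* We use induction on $n_0$. Take $\mu$ satisfying (5) for $\Lambda=\sigma(S)$. Choose a complex row vector $c$ with $cr_\mu\ne0$ and $cr_\nu=0$ for all $\nu\not\sim\mu$. Evaluating on eigenvectors gives $cRS^q=\mu^qcR$.

Let $C$ be a real matrix such that the $k$ rows of $CR$ form a basis of the span of $\operatorname{Re}(cR)$ and $\operatorname{Im}(cR)$. Then $CRS^q=\Omega CR$ for some real $\Omega$, and the powers $\Omega^l=CRS^{ql}(CR)^\dagger$ are bounded.

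By Assumption 1 there are real coordinates in which $S=\operatorname{diag}(S_1,S_2)$, $R=[R_1\ R_2]$, $CR_2=0$ and $(CR_1,S_1)$ is observable. The size of $S_1$ is at least $k\ge1$, and the second block may be absent. Define
$$\bar S_1\doteq\begin{bmatrix}0&I_{(q-1)k}\\ \Omega&0\end{bmatrix},\qquad H_1\doteq\begin{bmatrix}0\\ \Omega C\end{bmatrix},\qquad E\doteq[I_k\ \ 0],$$
$$J_1\doteq\operatorname{col}(CR_1,\ CR_1S_1,\ \dots,\ CR_1S_1^{q-1}).$$
Then $\bar S_1J_1=J_1S_1$ and $EJ_1=CR_1$, so $J_1$ is injective by observability. The matrix
$$\bar R_1\doteq R_1\big[J_1^\dagger+(CR_1)^\dagger(E-CR_1J_1^\dagger)\big]$$
satisfies $\bar R_1J_1=R_1$ and $C\bar R_1=E$.

The pair $(R_2,S_2)$, if present, is observable and separable. Let $(\bar S_2,\bar R_2,H_2)$ and $J_2$ be given by induction, and set
$$\bar S\doteq\operatorname{diag}(\bar S_1,\bar S_2),\quad \bar R\doteq[\bar R_1\ \bar R_2],\quad H\doteq\operatorname{col}(H_1,H_2),\quad J\doteq\operatorname{diag}(J_1,J_2).$$
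Condition (3), the bound on the order and the inclusion of images all hold.

Since $\operatorname{im}\bar R_2\subseteq\operatorname{im}R_2\subseteq\ker C$, we have $H_1\bar R_2=0$. So (4) is a cascade with bounded coupling, and its second stage is uniformly exponentially stable by induction. In the first stage, $\bar S_1-H_1\bar R_1$ is a block shift. If $\eta(t)$ stacks the first $k$ error entries of all followers, the state of this stage consists of $\eta(t),\dots,\eta(t+q-1)$, and
$$\eta(t+q)=(P(t)\otimes\Omega)\,\eta(t).$$
This recursion is uniformly exponentially stable, by Lemma 12 and the boundedness of the powers of $\Omega$. ∎

### C. Solution of Problem 1

**Theorem 4.** Under Assumptions 1 and 2, the following are equivalent for observers of the form (2)–(3).

i) A universal observer exists.

ii) Some observer converges along all periodic sequences of rooted graphs with three followers.

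iii) Some observer converges along all periodic sequences of connected undirected graphs with unit weights, one leader and any number of followers.

iv) The pair $(R,S)$ is separable.

*Proof.* A periodic sequence of rooted graphs takes values in a family, so i) implies ii) and iii). Each of these implies iv) by Proposition 2, and iv) implies i) by Proposition 3. ∎

A leader with a deadbeat observer knows $x_0$ after $n_0$ steps. It can then transmit any signal $\tilde Rx_0$ in place of $y_0$, and we may ask how short this message can be.

**Corollary 5.** Under Assumption 1, the least number of rows of a real matrix $\tilde R$ such that $(\tilde R,S)$ is observable and admits a universal observer is $\kappa(S)$. In particular, if no ratio of two distinct eigenvalues is a root of unity, then $\tilde R$ must be injective.

*Proof.* Let $(\tilde R,S)$ be separable, and pick one eigenvalue from each class. If the corresponding vectors $\tilde Rv_\mu$ were dependent, a minimal dependent subset would contradict Definition 1. Hence $\operatorname{rank}\tilde R\ge\kappa(S)$.

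Conversely, take a real row $c$ with $(c,S)$ observable, and let $\tilde R$ have rows $cS^{ql}$, $l\in[0,\kappa(S)-1]$. Then $\tilde Rv_\mu$ is a nonzero multiple of $(1,\mu^q,\mu^{2q},\dots)^\top$. These Vandermonde vectors depend only on the class of $\mu$, and those of the $\kappa(S)$ classes are independent. So (5) always holds. ∎

## IV. Problem Solution: Scalar Outputs

From now on $p=1$. To an observer we attach the sequence $h_t\doteq\bar R\bar A^{t-1}H$, $t\ge1$, and we set $\|h\|_1\doteq\sum_t|h_t|$. The relevant constraint is
$$\sum_{t\ge1}h_t\mu^{-t}=1\qquad\forall\mu\in\sigma(S).\tag{6}$$

### A. An $\ell_1$ Test

**Proposition 6.**

i) If an observer is $\alpha$-robust, then $\bar A$ is Schur, (6) holds and $(1-\alpha)\|h\|_1\le1$.

ii) If a real sequence $h$ supported in $[1,n]$ satisfies (6), then some observer of order $n$ converges on every family with $\hat\rho(\mathcal F)\|h\|_1<1$.

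*Proof.* i) Put $b\doteq1-\alpha$. The $2\times2$ matrix $P=\frac b2\mathbf 1\mathbf 1^\top$ has eigenvalues $b$ and $0$. Hence $M(P)$ is Schur, and so is $\bar A$. By (3), $(\mu I-\bar A)Jv_\mu=Hr_\mu$. Multiplying by $\bar R(\mu I-\bar A)^{-1}$ and dividing by $r_\mu$ gives (6).

Suppose that $b\|h\|_1>1$. Choose $\tau$-periodic signs $s_l=\pm1$, $l\in\mathbb Z$, with $s_lh_l=|h_l|$ for $l\in[1,\tau]$. For $\tau$ large we have $b\sum_{l\ge1}s_lh_l>1$, so $b\sum_{l\ge1}s_lh_lz^{-l}=1$ for some real $z>1$. The vectors
$$\xi_k\doteq b\sum_{l\ge1}z^{-l}s_{k+l}\bar A^{l-1}H$$
are $\tau$-periodic in $k$ and satisfy
$$\bar R\xi_0=1,\qquad z\xi_{k-1}=\bar A\xi_k+bs_kH.\tag{7}$$

Take $2\tau$ followers, labelled $(i,\epsilon)$ with $i\in\mathbb Z/\tau\mathbb Z$ and $\epsilon=\pm1$. Let row $(i,\epsilon)$ of $P(t)$ have a single nonzero entry, equal to $b$, in column $(t,\epsilon s_{i-t})$. By (7),
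$$\delta_{(i,\epsilon)}(t)=\epsilon z^t\xi_{i-t}$$
solves (4). So the transition matrix over one period has the eigenvalue $z^\tau>1$.

For small $\varepsilon>0$, instability persists when $P(t)$ is replaced by $(1-\varepsilon)P(t)+\varepsilon bI$. These matrices have positive diagonal and all row sums equal to $b$. They thus come from a family of rate $b$, contradicting $\alpha$-robustness.

ii) Let $\bar A$ be the $n\times n$ upper shift, and set $\bar R\doteq e_1^\top$, $H\doteq\operatorname{col}(h_1,\dots,h_n)$ and $\bar S\doteq\bar A+H\bar R$. The matrix $J\doteq\sum_{t=1}^n\bar A^{t-1}HRS^{-t}$ satisfies $\bar RJ=R$ by (6), and $JS=\bar AJ+HR=\bar SJ$. So (3) holds.

Let $\eta\doteq(I\otimes\bar R)\delta$. For $t\ge n$, equation (4) gives
$$\delta(t)=\sum_{l=1}^n\big(P(t-l)\eta(t-l)\big)\otimes\bar A^{l-1}H,\qquad \eta(t)=\sum_{l=1}^nh_lP(t-l)\eta(t-l).$$
Pick $b$ with $\hat\rho(\mathcal F)<b<1/\|h\|_1$. There is a vector norm in which every matrix of the family has norm at most $b$ [15]. Then
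$$\|\eta(t)\|\le b\|h\|_1\max_{l\in[1,n]}\|\eta(t-l)\|,$$
so $\eta$ and $\delta$ decay exponentially. ∎

**Corollary 7.** For $p=1$, a universal observer exists iff $S^\ell=\pm I$ for some $\ell\ge1$, and its least order is the least such $\ell$. In particular, the observer of [1] is universal for some gain iff $S^{n_0}=\pm I$.

*Proof.* A universal observer is $\alpha$-robust for all $\alpha$, so $\|h\|_1\le1$. Then (6) forces $\|h\|_1=1$ and $h_t\mu^{-t}=|h_t|$ for all $t$ and $\mu$. Thus $S^t=\operatorname{sign}(h_t)I$ whenever $h_t\ne0$.

Let $\ell$ be least with $S^\ell=\epsilon I$, $\epsilon=\pm1$. Then $h$ is supported on the multiples of $\ell$, and $h_{k\ell}=\epsilon^k|h_{k\ell}|$. So $\bar R(zI-\bar A)^{-1}H=1$ at all $\ell$ roots of $z^\ell=\epsilon$. Each root is an eigenvalue of $\bar S$, with eigenvector $(zI-\bar A)^{-1}H$. Hence $n\ge\ell$.

Conversely, apply Proposition 6 ii) with the single nonzero term $h_\ell=\epsilon$. For the last claim, note that $\ell\ge n_0$, and that an observer of order $n_0$ has $J=I$ after a change of basis. ∎

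### B. Bounds on the Order

Write the nonreal eigenvalues of $S$ as $e^{\pm\mathrm i\pi\omega_k}$, $k\in[1,m]$, and assume $m\ge1$. Call $\omega\in(0,1)^m$ the *frequency vector*, and define
$$\psi(L)\doteq\min_{t\in[1,L]}\langle t\omega\rangle.$$
We say that $\omega$ has *type* $\beta$ if $\psi(L)\ge\gamma L^{-\beta}$ for some $\gamma>0$ and all $L\ge1$. Vectors of type $1/m$ are *badly approximable*. For $m=1$, quadratic irrationals are examples. By the Borel–Cantelli lemma, almost every $\omega$ has type $\beta$ for all $\beta>1/m$.

The lower bound comes from a conflict. If $\|h\|_1$ is close to one, then $h$ must concentrate on the rare times at which $\langle t\omega\rangle$ is small. A system of low order cannot produce such isolated spikes.

**Proposition 8.** Every $\alpha$-robust observer of order $n$ satisfies $\psi(4n)^2\le2m\alpha$.

*Proof.* Put $\psi\doteq\psi(4n)$, which we may assume positive. Take real parts in (6), use $|\cos\pi x|\le1-4\langle x\rangle^2$, and average over the $m$ frequencies. This gives
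$$1\le\|h\|_1-\frac4m\sum_{t\ge1}|h_t|\langle t\omega\rangle^2.\tag{8}$$

For $t>2n$, consider the Toeplitz matrix with entries
$$h_{t+i-j}=(\bar R\bar A^i)(\bar A^{t-j-1}H),\qquad i,j\in[0,2n].$$
It has rank at most $n$ and trace $(2n+1)h_t$. Its eigenvalues are bounded in modulus by its largest absolute row sum. Therefore
$$|h_t|\le\frac12\sum_{l=t-2n}^{t+2n}|h_l|.\tag{9}$$

Let $\mathcal T\doteq\{t\ge1:\langle t\omega\rangle<\psi/2\}$. By the definition of $\psi$ and the triangle inequality, the elements of $\mathcal T$ exceed $4n$ and are more than $4n$ apart. Their windows in (9) are disjoint, so $\sum_{t\in\mathcal T}|h_t|\le\frac12\|h\|_1$.

At least half of $\|h\|_1$ thus lies at times with $\langle t\omega\rangle\ge\psi/2$, and (8) yields
$$1\le\|h\|_1\Big(1-\frac{\psi^2}{2m}\Big).$$
The claim follows from $\|h\|_1\le1/(1-\alpha)$. ∎

In the next proposition, implied constants depend only on $S$ and $\beta$.

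**Proposition 9.** For every $\omega$, $n^*(\alpha)=O(\alpha^{-m})$. If $\omega$ has type $\beta\ge1/m$ and $\theta\doteq1+\beta-m\beta>0$, then $n^*(\alpha)=O(\alpha^{-m\beta/(2\theta)})$.

*Proof.* Suppose that a real sequence of $\ell_1$ norm one satisfies (6) up to errors of modulus at most $\varepsilon$. The matrix with entries $\mu^{-t}$, $\mu\in\sigma(S)$, $t\in[1,n_0]$, is nonsingular, and the errors are conjugate symmetric. So a real correction of $h_1,\dots,h_{n_0}$ makes (6) exact, with $\|h\|_1\le1+C_0\varepsilon$ for a constant $C_0$ depending only on $S$. If $C_0\varepsilon\le\alpha$, Proposition 6 ii) gives an $\alpha$-robust observer.

By Dirichlet's theorem, for every integer $L\ge1$ there is $t\in[1,L^m]$ with $\langle t\omega\rangle\le1/L$. The sequence with the single nonzero term $h_{2t}=1$ has $\varepsilon\le2\pi/L$. Taking $L$ of order $1/\alpha$ proves the first claim.

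For the second claim we cancel the first-order error. Let $\Delta=O(L^{-\theta})$ be as in Lemma 14. For each $s\in\{\pm1\}^m$, that lemma gives a positive integer $t_s=O(L^{m\beta})$ and a vector $\phi_s\in t_s\omega+\mathbb Z^m$ with $\|\phi_s-2\Delta s\|_\infty\le\Delta$.

Each open orthant contains one $\phi_s$, so no linear functional is positive on all of them. Hence $\sum_sc_s\phi_s=0$ for some $c_s\ge0$ with $\sum_sc_s=1$. Place the mass $c_s$ at time $2t_s$. For $\mu=e^{\mathrm i\pi\omega_k}$, the inequality $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ gives
$$\Big|\sum_sc_s\mu^{-2t_s}-1\Big|=\Big|\sum_sc_s\big(e^{-2\pi\mathrm i\phi_{s,k}}-1+2\pi\mathrm i\phi_{s,k}\big)\Big|\le18\pi^2\Delta^2.$$
The same bound holds for $\bar\mu$, and the error is zero for $\mu=\pm1$. So $\varepsilon=O(L^{-2\theta})$, and it suffices to take $L$ of order $\alpha^{-1/(2\theta)}$. ∎

### C. Solution of Problem 2

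**Theorem 10.** Let Assumptions 1 and 2 hold, let $p=1$, and let $S$ have $m\ge1$ pairs of nonreal eigenvalues, with frequency vector $\omega$. The least order $n^*(\alpha)$ of an $\alpha$-robust observer (2)–(3) is finite for all $\alpha\in(0,1)$. Moreover:

i) If $\omega$ is badly approximable, there are constants $C_1,C_2>0$, depending only on $S$, such that
$$C_1\alpha^{-m/2}\le n^*(\alpha)\le C_2\alpha^{-m/2}.$$

ii) For Lebesgue almost every $\omega$,
$$\lim_{\alpha\to0}\frac{\log n^*(\alpha)}{\log(1/\alpha)}=\frac m2.$$

*Proof.* Finiteness follows from Proposition 9. If $\omega$ has type $\beta$, Proposition 8 gives
$$n^*(\alpha)\ge\frac14\Big(\frac{\gamma^2}{2m\alpha}\Big)^{1/(2\beta)}.$$
For $\beta=1/m$, both $1/(2\beta)$ and the exponent $m\beta/(2\theta)$ of Proposition 9 equal $m/2$. This proves i). Letting $\beta$ decrease to $1/m$ proves ii). ∎

**Example 11.** The exosystem simulated in [1] is
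$$S=\begin{bmatrix}\sin0.2&\cos0.2\\-\cos0.2&\sin0.2\end{bmatrix},\qquad R=[-1\ \ 1].$$
Its frequency $\omega=\frac12-\frac1{5\pi}$ is irrational, so it has no universal observer of any order.

To see a failure explicitly, take $J=I$ and the gain that makes $S-\frac12HR$ nilpotent. Let $\mathcal G_1$ and $\mathcal G_2$ be the paths $0\to1\to2$ and $0\to2\to1$, with unit weights. On either graph alone, the errors vanish in four steps.

Each follower maps the output error of its in-neighbor to its own through $cz^{-1}-z^{-2}$, where $c=2\sin0.2$. Let $\mathcal G_{k(t)}$ be the active graph and put $\eta(t)\doteq R\delta_{k(t)}(t)$. Start from $k(0)=2$, $\delta_1(0)=0$ and $\eta(0)=1$. From $t=1$ on, repeat the pattern
$$k=1,1,2,2,1,2,2,1,1,2.$$
Then $\eta(1),\dots,\eta(5)$ equal $c,\,-1,\,-2c,\,1,\,3c$, and the computation restarts with the followers swapped. The error is multiplied by $3c\approx1.19$ every five steps.

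Additional memory removes this instability. The sequence with the two nonzero terms
$$h_7=-\frac{\sin3.2}{\cos1.8},\qquad h_{16}=\frac{\cos1.4}{\cos1.8}$$
satisfies (6), and $\|h\|_1<1.00502$. The resulting observer of order 16 converges on every family of rate at most $0.995$. This includes $\{\mathcal G_1,\mathcal G_2\}$, whose matrices have spectral norm below $0.81$. On the other hand, $\psi(54)>0.017$, so by Proposition 8 every $10^{-4}$-robust observer has order at least 14.

## V. Conclusions

For exosystems with simple unimodular eigenvalues and observers of the form (2), switching among rooted graphs makes the cost of output exchange depend on the arithmetic of the frequencies. Convergence on all families requires $\kappa(S)$ scalars per message, which for generic nonreal eigenvalues is the whole state. One scalar still suffices when a bound $1-\alpha$ on the network rate is known. For almost all vectors of $m$ frequencies, each follower then needs $\alpha^{-m/2+o(1)}$ states.

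The lower bounds do not cover time-varying or nonlinear observers, observers tailored to a given family, or switching with a prescribed dwell time. The growth of the order for message dimensions strictly between $1$ and $\kappa(S)$ remains open.

## Appendix

The first lemma is standard (see [17]).

**Lemma 12.** Every family satisfies $\hat\rho(\mathcal F)<1$.

*Proof.* The entries of $P_k\cdots P_1\mathbf 1$ are at most one. Let $D_k$ be the set of followers whose entry is less than one. Positive diagonals give $D_k\subseteq D_{k+1}$. If $D_k\ne[1,N]$, the next graph has an edge from $D_k\cup\{0\}$ to a follower outside $D_k$, so the inclusion is strict. Hence each of the finitely many products of length $N$ has $\infty$-norm less than one. ∎

**Lemma 13.** Let $\Sigma\subseteq\mathbb C^{s\times s}$, and let $U$ be nonsingular with $U^{-1}\Sigma U=\Sigma$. Suppose that $U$ and $\Sigma$ have no common nontrivial invariant subspace. Suppose also that $\operatorname{Re}\operatorname{tr}Z\ge0$ for every product $Z$ of factors $g$ or $I-g$, $g\in\Sigma$. Then some $U^\ell$, $\ell\ge1$, commutes with every element of $\Sigma$.

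*Proof.* Let $\mathcal A$ be the real unital algebra generated by $\Sigma$. Let $\mathcal C$ be the set of nonnegative combinations of $I$ and the products in the statement. Then $\mathcal C$ is closed under multiplication, and $\operatorname{Re}\operatorname{tr}\ge0$ on $\mathcal C$.

We first show that the elements of $\mathcal A$ have real spectra. For $G=g_1\cdots g_k$ with $g_l\in\Sigma$, both $G$ and
$$I-G=\sum_{l=1}^kg_1\cdots g_{l-1}(I-g_l)$$
belong to $\mathcal C$. Any $Z\in\mathcal A$ is a real combination of $I$ and such matrices $G$, so $I+Z/j\in\mathcal C$ for all large integers $j$. Letting $j\to\infty$ in $(I+Z/j)^j$ gives $\operatorname{Re}\operatorname{tr}e^Z\ge0$ for all $Z\in\mathcal A$.

Suppose that $Z\in\mathcal A$ has a nonreal eigenvalue $\lambda$. Choose a real polynomial $f$ with $f(\lambda)=\log s+\mathrm i\pi$ that vanishes on $\sigma(Z)\setminus\{\lambda,\bar\lambda\}$. Then $\operatorname{tr}e^{f(Z)}\le-s+(s-1)<0$, a contradiction.

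It follows that $\operatorname{tr}(ZZ')$ is a real, positive semidefinite form on $\mathcal A$. Its kernel $\mathcal J$ is a two-sided ideal. By the Cauchy–Schwarz inequality, $\mathcal J$ consists of the elements with $\operatorname{tr}Z^2=0$, which are exactly the nilpotent ones. In particular $U^{-1}\mathcal JU=\mathcal J$. By Levitzki's theorem [16], a semigroup of nilpotent matrices has a nonzero common kernel. The common kernel of $\mathcal J$ is invariant under $\Sigma$ and $U$, so it equals $\mathbb C^s$. Thus $\mathcal A$ has no nonzero nilpotent element.

For $Z\in\mathcal A$, the matrix $\prod_{\lambda\in\sigma(Z)}(Z-\lambda I)$ is a nilpotent element of $\mathcal A$, hence zero. So $Z$ is a combination of its spectral projectors, and these lie in $\mathcal A$. For any idempotent $E\in\mathcal A$, the matrices $EZ(I-E)$ and $(I-E)ZE$ have zero square and therefore vanish. Hence $E$ commutes with all of $\mathcal A$.

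The idempotents of $\mathcal A$ are thus simultaneously diagonalizable, so there are finitely many of them. Conjugation by $U$ permutes them, and conjugation by some $U^\ell$ fixes them all. Since they span $\mathcal A$, the claim follows. ∎

**Lemma 14.** Let $\omega\in\mathbb R^m$ have type $\beta$ with constant $\gamma$. For an integer $L\ge1$, put
$$\lambda\doteq(m+1)\gamma^{-m}L^{m\beta-1},\qquad\Delta\doteq\lambda\gamma L^{-\beta}.$$
Then for every $x\in\mathbb R^m$ there is an integer $t$ with $1\le t\le2\lambda L+1$ and $\langle t\omega-x\rangle\le\Delta$.

*Proof.* The lattice $\{(t,t\omega-k):t\in\mathbb Z,\ k\in\mathbb Z^m\}$ has determinant one. It has no nonzero point in the interior of the box
$$\mathcal B\doteq\{(a,y):|a|\le L,\ \|y\|_\infty\le\gamma L^{-\beta}\},$$
so all its successive minima with respect to $\mathcal B$ are at least one. By Minkowski's second theorem [14], their product is at most $2^{m+1}/\operatorname{vol}\mathcal B=\lambda/(m+1)$.

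Hence $\frac{\lambda}{m+1}\mathcal B$ contains $m+1$ independent lattice vectors. Rounding coordinates with respect to these vectors shows that every translate of $\lambda\mathcal B$ contains a lattice point. Apply this to the translate centered at $(\lambda L+1,x)$. ∎
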